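\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\theoremstyle{definition}
\newtheorem{example}{{\sc Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Risk-Taking and Regulation in Debt Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson and Pernoud (2025) study risk-neutral banks with limited liability in a debt network that clears at its best equilibrium. They show that a bank able to cover its debts with a safe asset nonetheless puts everything in a risky asset with a higher mean. This is inefficient if the asset can force a default and bankruptcy costs are large. I derive both conclusions from one state-by-state comparison of fixed points, with no limiting argument and without their assumption of atomless returns. The same comparison proves their result on asymmetric regulation of identical core banks, with a corrected threshold. The corrected result implies the printed one when each core bank owes at least one unit to the periphery. Below one unit, the printed one can fail.
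\end{abstract}

\section{Introduction}

A bank that defaults can bring down its creditors, and their failures can come back to it as unpaid claims. One might hope that this prospect restrains risk-taking. Jackson and Pernoud (2025, Proposition 1), henceforth JP, show that it does not. In a debt network that clears at its best equilibrium, a risk-neutral bank that could cover its debts with a safe asset has a strictly dominant strategy: hold only the risky asset, which has the higher mean.\footnote{I follow the numbering of their October 2025 draft.} Their analysis of regulation starts from this theorem.

JP's proof is local. It raises the risky share by $\varepsilon$, separates the states in which the bank newly defaults, invokes atomless returns to argue that the probability of those states vanishes with $\varepsilon$, and bounds a conditional expectation over the remaining states.

This paper makes two contributions.

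First, I give a direct proof of the whole theorem (Proposition \ref{risk}). Take a state in which the bank is solvent. If its portfolio value changes by some amount, of either sign, its equity changes by at least that amount. So the bank collects at least the excess return of the risky asset in every state in which it was solvent. In the other states the excess return is negative, and leaving them out can only help. The newly defaulting states never have to be measured, the change in the portfolio need not be small, and returns may have atoms.

Second, I apply the same inequality to JP's central result on regulation (their Proposition 6), which says that in a symmetric core-periphery network with contagious shocks it can be strictly best to treat identical banks differently. Proposition \ref{reg} proves this, including the banks' responses to regulation. One constant in the printed statement has to be corrected, as Example \ref{correction} shows.

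\paragraph{Related Literature:}
The model and both results are due to JP, and I know of no proofs other than theirs. The welfare comparisons below are also theirs: the safe portfolio against the risky one, and the three candidate policies for the core. What changes here is the treatment of incentives, which takes up most of their proof of the first result.

The closest antecedent of my argument is Theorem 5 of Papp and Wattenhofer (2020). In a deterministic model, they observe that a clearing solution survives a change in a bank's outside assets if the bank can pay in full before and after. JP use a similar observation on the states in which the bank is solvent under both portfolios. Lemma \ref{compare} is a one-sided version that does not need solvency before the change, and so it serves for both incentives and welfare. Its proof is a standard comparison of extremal fixed points (Tarski 1955; Milgrom and Roberts 1994).

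The clearing framework comes from Eisenberg and Noe (2001) and, with default costs, from Rogers and Veraart (2013). For a firm outside any network, my inequality is just the convexity of equity viewed as a call option (Merton 1974), which underlies the theory of risk shifting (Galai and Masulis 1976; Jensen and Meckling 1976). Shu (2025) studies a different model, in which the risk choices of connected banks are strategic complements.

\section{A Model of Interbank Debt}

\subsection{The Network and the Investments}

There are banks $1,\dots,n$ and an outside node $0$, which honors any debts it has. Node $j$ owes $D_{ij}\ge0$ to node $i$. Write $D_i^A=\sum_jD_{ij}$ for Bank $i$'s claims and $D_i^L=\sum_jD_{ji}$ for its liabilities.

Bank $i$ has one unit of capital. It puts a share $q_i\in[0,1]$ in a risky asset with integrable gross return $p_i\ge0$, and the rest in a safe asset with gross return $1+r>0$. Its portfolio is then worth
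\[
x_i=1+r+q_iX_i,\qquad\text{where } X_i=p_i-(1+r).
\]
The risk premium $\mu_i=\E[X_i]$ is strictly positive. The joint distribution of returns is otherwise unrestricted.

\subsection{Defaults and Bank Values}

Given bank values $V=(V_1,\dots,V_n)$, Bank $j$ pays $D_{ij}$ to $i$ if $V_j\ge0$. Otherwise it pays each creditor $i$ the amount $(D_{ij}/D_j^L)(V_j+D_j^L)^+$. I use only that the payment is a nondecreasing, right-continuous function of $V_j$ with values in $[0,D_{ij}]$, equal to $D_{ij}$ when $V_j\ge0$. Thus the rule under which defaulters pay nothing is covered too.

Let $d_i^A(V)\in[0,D_i^A]$ be Bank $i$'s total receipts, and let $A_i=x_i+d_i^A(V)$ be its assets. Bank values solve $V=F(V)$, where
\[
F_i(V)=A_i-D_i^L-b_i,\qquad b_i=(\chi+aA_i)\,\one\{A_i<D_i^L\}.
\]
Here $b_i$ is the bankruptcy cost, with $\chi\ge0$ and $a\in[0,1]$. At a solution, Bank $i$ defaults ($A_i<D_i^L$) exactly when $V_i<0$.

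For fixed $x$, the map $F$ is bounded. It is also nondecreasing, because $F_i$ is nondecreasing in $A_i$. The one outside result I use is the theorem of Tarski (1955): a nondecreasing self-map $F$ of a complete lattice has a greatest fixed point $V$, and
\begin{equation}\label{tarski}
W\le F(W)\quad\Longrightarrow\quad W\le V.
\end{equation}
It applies on any closed box containing $W$ and the range of $F$. As in JP, bank values are given by this greatest fixed point, the \emph{best equilibrium}.\footnote{\label{usc}These values are upper semicontinuous in $x$, hence measurable. Indeed, $F$ is upper semicontinuous in $(x,V)$. So if $x^t\to x$, any limit point $W$ of the bounded sequence $V(x^t)$ satisfies $W\le F(W)$ at $x$, and (\ref{tarski}) applies. They are integrable because $|V_i|$ is at most $x_i$ plus a constant.}

\subsection{Private and Social Objectives}

Bank $i$ maximizes its expected equity $U_i(q)=\E[V_i^+]$. Social surplus is $S(q)=\sum_j\E[x_j-b_j]$.

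\section{A Motivating Example}

\begin{example}
Two banks each owe $1/2$ to the other and $1/2$ to depositors. Let $a=1$, and consider a state with $x_2=1/2$. If $x_1\ge1/2$, all debts are paid and $V_1=x_1-1/2$. If $x_1<1/2$, Bank 1 defaults, Bank 2 follows, and $V_1$ drops to $-1-\chi$.

Despite the cascade, Bank 1's equity is $(x_1-1/2)^+$ for every $x_1$. The network reacts only after the shareholders have lost everything, so a loss on the portfolio costs them at most one for one. \qed
\end{example}

\section{Incentives to Take Risk}

The next lemma extends this observation to every network. All proofs are in Appendix \ref{proofs}.

\begin{lemma}\label{compare}
Let Bank $i$ alone change its share from $q_i$ to $q_i'$, and mark quantities after the change with a prime.
\begin{enumerate}
\item[(i)] In any state in which $u:=x_i'+d_i^A(V)-D_i^L\ge0$, we have $V_i'\ge u$ and $V_j'\ge V_j$ for all $j\ne i$.
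\item[(ii)] Expected equity satisfies
\begin{equation}\label{gain}
U_i(q_i',q_{-i})-U_i(q)\ \ge\ (q_i'-q_i)\Big(\mu_i-\E\big[X_i\one\{V_i<0\}\big]\Big).
\end{equation}
\end{enumerate}
\end{lemma}

Part (i) says that if the new portfolio and the old receipts cover the bank's debts, then the change harms no other bank and the old receipts still arrive. Part (ii) reduces the incentive question to the sign of the excess return in default. The main result follows.

\begin{proposition}\label{risk}
Consider any debt network, cleared at its best equilibrium, and a Bank $i$ with $D_i^L\le1+r$ and $\mu_i>0$. For all portfolios $q_{-i}$ of the other banks:
\begin{enumerate}
\item[(i)] If $q_i'>q_i$, then $U_i(q_i',q_{-i})-U_i(q_i,q_{-i})\ge(q_i'-q_i)\mu_i>0$. In particular, $q_i=1$ is strictly dominant.
\item[(ii)] If $\pi_i:=\Pr(p_i<D_i^L-D_i^A)>0$ and $\chi>\big(\mu_i+\sum_{j=1}^nD_j^A\big)/\pi_i$, then $S(0,q_{-i})>S(1,q_{-i})$ for every $a\in[0,1]$. The dominant strategy is then inefficiently risky.
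\end{enumerate}
\end{proposition}

This contains JP's Proposition 1, in which $D_i^L\le1+r$ and $\mu_i>0$ are standing assumptions and returns are also required to be atomless. Part (i) further shows that such a bank invests right up to any cap on its risky share.

\section{Regulating a Core-Periphery Network}

Now let the $n$ banks form JP's symmetric core. Each owes $D>0$ to every other core bank and $D_0>0$ to the periphery. Peripheral banks only pass payments on to depositors, and their bankruptcy costs are included in $\chi$, so they can be merged with node $0$. A defaulting bank pays nothing, and $a=0$.

With probability $n(1-\theta)/m\in(0,1]$ a shock occurs, and a uniformly random set of $m$ banks gets $p_i=0$. All other risky returns equal $R$. Thus $\Pr(p_i=R)=\theta$, and $\theta R>1+r$. Let
\[
k^R=\Big\lfloor\frac{R-D_0}{D}\Big\rfloor,\qquad k=\Big\lfloor\frac{1+r-D_0}{D}\Big\rfloor\le k^R
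\]
be the numbers of defaults that a bank can absorb with a portfolio worth $R$ and $1+r$, respectively. I keep JP's standing assumptions that $R<D_0+(n-1)D$ and
\begin{equation}\label{large}
\chi\ge R+(n-2-k^R)D.
\end{equation}
The first implies $D_i^L>1+r$, so Proposition \ref{risk} does not apply. Lemma \ref{compare} still does.

Call $s_i=(1-q_i)(1+r)$ the \emph{reserve} of Bank $i$. A \emph{regulation} sets a floor on each reserve, after which the banks play a pure Nash equilibrium. It is \emph{symmetric} if the floors are equal, and \emph{laissez-faire} if they are all zero. It is \emph{optimal} if it has an equilibrium whose surplus is highest among all equilibria of all regulations. Define
\[
G=nD_0-(n-k)(D_0+kD),\qquad
\overline\theta=\frac{\frac nm\chi+D_0}{\frac nm\chi+\frac{R}{1+r}D_0},\qquad
\underline\theta=\frac{k\chi+G}{k\chi+\frac{R}{1+r}G}\quad(\text{for }G>0).
\]

\begin{proposition}\label{reg}
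In this network, suppose that $m>k^R$ and $k\ge1$. An optimal regulation exists, and under any optimal regulation the unique equilibrium has every bank at its floor. Moreover:
\begin{enumerate}
\item[(i)] If $\theta<\overline\theta$, then laissez-faire is not optimal.
\item[(ii)] Apart from laissez-faire, the only symmetric regulation that can be optimal has floor $D_0$, so that each bank invests $D_0/(1+r)$ in the safe asset.
\item[(iii)] If $G>0$ and $\theta>\underline\theta$, then every optimal regulation other than laissez-faire is asymmetric.
\end{enumerate}
\end{proposition}

The proof splits on the cost of reserves. When they are cheap, a reserve of $D_0$ is best bank by bank. When they are expensive, the risk premium is large enough for (\ref{gain}) to make every floor bind, and it only remains to compare three policies.\footnote{The split is needed because floors do not always bind, although JP argue that unregulated core banks all invest fully in the risky asset. Take $n=20$, $m=2$, $\theta=0.9$, $r=0$, $R=1.2$, $D_0=0.3$, $D=0.5$ and $\chi=10$. The shock is certain, so with no reserves every bank has zero equity. A bank that switches to the safe asset gets $0.2$ whenever it is one of the two banks hit.}

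\begin{example}
Let $n=3$, $m=2$, $r=0$, $R=1.09$, $\theta=0.98$, $D_0=0.9$, $D=0.1$ and $\chi=2.2$. Then $k=k^R=1$, $G=0.7$ and
\[
\underline\theta=2.9/2.963<\theta<4.2/4.281=\overline\theta.
\]
By (i) and (iii), every optimal regulation is asymmetric. \qed
\end{example}

Parts (i)--(iii) are JP's Proposition 6, except that their statement has $n$ in place of $nD_0$ in $G$. Subtracting the two surplus expressions in their proof gives $nD_0$. The two versions coincide if $D_0=1$. If $D_0>1$, their hypothesis in (iii) implies mine, because $\underline\theta$ is decreasing in $G$. If $D_0<1$, the printed version can be false.

\begin{example}\label{correction}
Let $n=3$, $m=2$, $r=0$, $R=1.4$, $\theta=0.9$, $D_0=D=0.5$ and $\chi=2$, so that $k=k^R=1$. The printed constant is $n-(n-k)(D_0+kD)=1$, and the printed thresholds satisfy $3/3.4<\theta<3.5/3.7$. They therefore call for asymmetric regulation. But a reserve of $D_0$ costs only $(\theta R-1)D_0=0.13$ in forgone returns, which is less than $(1-\theta)\chi=0.2$. By Case 1 of the proof of Proposition \ref{reg}, the only optimal regulation is symmetric. \qed
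\end{example}

\section{Discussion}

\subsection{The Choice of Clearing Equilibrium}

The best equilibrium enters through (\ref{tarski}), and Proposition \ref{risk}(i) fails at the worst one.\footnote{Compare Theorems 5 and 6 of Papp and Wattenhofer (2020).} Let two banks owe each other $1$ and have no other debts, with $r=0$ and $a=1$. They have the same risky return $p$, uniform on $[0,2.2]$, and $q_2=1$. With $q_1=0$, all debts are always paid and Bank 1's equity is $1$. With $q_1=1$, both banks default at the least fixed point whenever $p<1$, so Bank 1 expects only $\E[p\one\{p\ge1\}]=48/55$.

\subsection{Concluding Remarks}

The argument rests on one feature of debt: what a solvent bank pays does not depend on how rich it is. Cycles, rationing rules and the size of bankruptcy costs play no part in the incentive to take risk. Cross-holdings of equity lack this feature, and I make no claim about the extension to such contracts in JP's online appendix.

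\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Eisenberg, L. and T. H. Noe (2001): ``Systemic Risk in Financial Systems,'' \emph{Management Science}, 47, 236--249.
\item Galai, D. and R. W. Masulis (1976): ``The Option Pricing Model and the Risk Factor of Stock,'' \emph{Journal of Financial Economics}, 3, 53--81.
\item Jackson, M. O. and A. Pernoud (2025): ``Optimal Regulation and Investment Incentives in Financial Networks,'' arXiv:2506.16648.
\item Jensen, M. C. and W. H. Meckling (1976): ``Theory of the Firm: Managerial Behavior, Agency Costs and Ownership Structure,'' \emph{Journal of Financial Economics}, 3, 305--360.
\item Merton, R. C. (1974): ``On the Pricing of Corporate Debt: The Risk Structure of Interest Rates,'' \emph{Journal of Finance}, 29, 449--470.
\item Milgrom, P. and J. Roberts (1994): ``Comparing Equilibria,'' \emph{American Economic Review}, 84, 441--459.
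\item Papp, P. A. and R. Wattenhofer (2020): ``Network-Aware Strategies in Financial Systems,'' arXiv:2002.07566.
\item Rogers, L. C. G. and L. A. M. Veraart (2013): ``Failure and Rescue in an Interbank Network,'' \emph{Management Science}, 59, 882--898.
\item Shu, C. (2025): ``Endogenous Risk Exposure and Systemic Instability,'' \emph{Management Science}, 71, 5511--5528.
\item Tarski, A. (1955): ``A Lattice-Theoretical Fixpoint Theorem and Its Applications,'' \emph{Pacific Journal of Mathematics}, 5, 285--309.
\end{list}

\appendix
\section{Proofs}\label{proofs}

\noindent{\bf Proof of Lemma \ref{compare}:}
(i) Let $W$ be $V$ with its $i$th entry replaced by $u\ge0$. At $W$, Bank $i$ pays in full and the others pay what they pay at $V$, so all receipts are at least as large as at $V$. Hence $F_j'(W)\ge F_j(V)=W_j$ for $j\ne i$. Bank $i$'s assets are at least $D_i^L+u$, so $F_i'(W)\ge u=W_i$. By (\ref{tarski}), $V'\ge W$.

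(ii) It suffices to take expectations in the inequality
\[
(V_i')^+\ \ge\ V_i^++(q_i'-q_i)X_i\one\{V_i\ge0\},
\]
which holds in every state. Indeed, if $V_i<0$, the right side is zero. If $V_i\ge0$, the right side equals $u$, and the inequality is trivial when $u<0$ and follows from (i) when $u\ge0$. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{risk}:}
(i) If $V_i<0$, then $1+r+q_iX_i=x_i<D_i^L\le1+r$, so $X_i<0$. Thus $\E[X_i\one\{V_i<0\}]\le0$, and (\ref{gain}) gives the claim.

(ii) Move from $q_i=1$ to $q_i'=0$. Then $u\ge1+r-D_i^L\ge0$ in every state. By Lemma \ref{compare}(i), $b_i'=0$, and any Bank $j\ne i$ that defaults after the move also defaulted before it. That bank's assets rise by at most $D_j^A$, so $b_j'\le b_j+D_j^A$. Before the move, Bank $i$ defaults whenever $p_i<D_i^L-D_i^A$, so $\E[b_i]\ge\chi\pi_i$. Therefore
\[
S(0,q_{-i})-S(1,q_{-i})\ \ge\ \chi\pi_i-\mu_i-\sum_{j=1}^nD_j^A\ >\ 0. \tag*{\qedsymbol}
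\]

\bigskip
\noindent{\bf Proof of Proposition \ref{reg}:}
Let $\rho=\theta R/(1+r)-1>0$ and $c=(1-\theta)\chi$. Surplus equals $n\theta R-L$, where the loss is
\[
L=\sum_i\big(\rho s_i+\chi\Pr(V_i<0)\big).
\]
The hypothesis of (i) rearranges to $\rho D_0<nc/m$, and that of (iii) to $\rho G>kc$. Note that $1\le k\le k^R<m\le n$, and that $G=k(D_0-(n-k)D)\le kD_0$.

Two facts determine the defaults we need. First, a bank with $x_j<D_0$ defaults even if it is paid in full. Second, for any set $Z$ of banks,
\begin{equation}\label{contain}
x_j\ge D_0+|Z|D\ \text{ for all } j\notin Z\quad\Longrightarrow\quad\text{no bank outside $Z$ defaults.}
\end{equation}
This is (\ref{tarski}) with $W_j=0$ outside $Z$ and $W_j=-\chi-D_j^L$ on $Z$. Taking $Z=\emptyset$ shows that nobody defaults if there is no shock, or if all reserves are at least $D_0$.

\medskip
\noindent\emph{Case 1: $\rho D_0<c$.}
A bank with $s_i<D_0$ defaults whenever $p_i=0$, so it adds at least $c>\rho D_0$ to $L$. A bank with $s_i\ge D_0$ adds at least $\rho s_i$. Hence $s^*=(D_0,\dots,D_0)$, with loss $n\rho D_0$, is the unique minimizer of $L$.

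At any $s\ge s^*$ nobody defaults, so by (\ref{gain}) each bank strictly gains from any cut in its reserve. Thus $s^*$ is the unique equilibrium under the symmetric floor $D_0$, and it is not an equilibrium under any other regulation. That floor is therefore the only optimal regulation. This gives (i) and (ii). The hypothesis of (iii) cannot hold, since $\rho G\le k\rho D_0<kc$.

\medskip
\noindent\emph{Case 2: $\rho D_0\ge c$.}
At any portfolios, Bank $i$ can default with $X_i>0$ only if a shock occurs and spares it. This has probability $(1-\theta)(n-m)/m$, and then $X_i=R-(1+r)<R-D_0<mD$. By (\ref{large}), $\chi\ge(n-2)D\ge(n-m)D$. So
\[
\E\big[X_i\one\{V_i<0\}\big]\le(1-\theta)(n-m)D\le c\le\rho D_0<\rho(1+r)=\mu_i.
\]
By (\ref{gain}), holding exactly the floor is strictly dominant under every regulation. The regulator thus chooses $s\in[0,1+r]^n$ directly. An optimum exists because $L$ is lower semicontinuous (footnote \ref{usc}).

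Under a symmetric floor $t<D_0$, a shock makes the $m$ banks it hits default. All the others follow, because $x_j\le R<D_0+mD$. The loss is $n\rho t+n^2c/m$, which is uniquely minimized at $t=0$. Under a symmetric floor $t\ge D_0$, the loss is $n\rho t$, which is uniquely minimized at $t=D_0$. This proves (ii). Under the hypothesis of (i), $n\rho D_0<n^2c/m$, which proves (i).

Finally, leave $k$ banks free and give the others the floor $D_0+kD\le1+r$. Apply (\ref{contain}) with $Z$ the set of free banks with $p_j=0$. Only those banks default, so
\[
L=kc+(n-k)\rho(D_0+kD)=n\rho D_0-(\rho G-kc).
\]
If $\rho G>kc$, this regulation strictly beats the symmetric floor $D_0$. Together with (ii), that proves (iii). \qed

\end{document}
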